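\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of Cooperative Collision Avoidance for Two Point Robots using Dynamic Vortex Potential Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Martis and Rao that two robots on a collision path avoid each other when both apply the dynamic vortex potential field (PF). The setting is the closed-loop system analysed in their proof: the robots are points in the plane, and the PF inputs act as unsaturated accelerations. While the robots approach, two explicit functions of the separation, the relative speed, and the relative angular momentum are monotone. Combining them bounds the separation away from zero, without any stability analysis. The same proof applies to a stationary or constant velocity obstacle. A variant excludes collision in finite time from every initial state with positive separation, also against an attacking robot; the original condition on the attacker's initial distance is thereby removed. No bound on the speeds is assumed. An example shows that collision can occur if the inputs are instead projected so as to keep the speeds constant.
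\end{abstract}

\section{Introduction}

Potential fields (PFs) allow a mobile robot to react to an obstacle using only local measurements. In a vortex field, \cite{DeLuca1994}, the repulsive gradient is turned through a right angle, so that the robot is steered around the obstacle. Martis and Rao, \cite{Martis2022}, apply this rotation to the velocity-dependent PF of \cite{Park2008}. Their main result, \cite[Theorem~3.1]{Martis2022}, states that two robots which start on a collision path and both use this field do not collide. Their Theorems~3.2 and~3.3 treat a non-cooperative and an attacking robot.

The argument in \cite{Martis2022} treats collision as an equilibrium and seeks to show that it is unstable. The rate of change of a Lyapunov function is compared with that of the separation, and the motion is divided at two instants: one where the Lyapunov function is smallest, and one where the approach ends. That the first instant is reached at a positive separation is the crux, and it is argued there qualitatively, without an estimate. We know of no later proof of the theorem.

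Our proof uses the relative angular momentum $h$. Non-zero angular momentum is a classical obstruction to collision, as in the Sundman--Weierstrass theorem on total collapse; see \cite{Volchan2008}. In robotics, the closest argument we know is that of Becker, K\"ohler, Haddadin, and M\"uller, \cite[Lemma~3]{Becker2022}, for circular fields. Those fields, like the gyroscopic forces of \cite{Chang2003}, preserve the speed $w$. The separation $r\geq |h|/w$ is therefore bounded below once $|h|$ is positive and non-decreasing.

The dynamic vortex field also increases $h$, but it increases $w$ at the same time, at a rate that is singular at $r=0$. The new observation here is that $h^3/w$ is nevertheless non-decreasing. It is paired with a second monotone function, obtained by adding a primitive of the singular weight to the speed, a device familiar from flocking models, \cite{Ha2009}.

For two point robots whose accelerations are the PF inputs, this paper contributes
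\begin{enumerate}
 \item a proof of the cooperative theorem that consists of two differentiations and one chain of inequalities;
 \item the non-cooperative theorem, by changing one constant in that proof; and
 \item the absence of collisions in finite time from every initial state with $r>0$, which includes the attacking theorem without its condition on the initial separation.
\end{enumerate}
No result of the cited papers is used. The only outside tool is the existence, uniqueness, and continuation theorem for locally Lipschitz differential equations.

The model is described in Sec.~\ref{Sec:Prelim} and the theorems are proved in Sec.~\ref{Sec:Main}. Two modified fields that do permit collisions are examined in Sec.~\ref{Sec:Comp}, and Sec.~\ref{Sec:Conc} concludes.

\section{Preliminaries}\label{Sec:Prelim}

\subsection{Robot description}

The robots $R_1,R_2$ are points $\mathbf{p}_1,\mathbf{p}_2$ in the plane. As in \cite[Eq.~(2)]{Martis2022}, their inputs are their accelerations,
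\begin{equation}\label{Robot}
 \ddot{\mathbf{p}}_i=\mathbf{F}_i,\qquad i=1,2.
\end{equation}

\begin{remark}\label{SpeedRemark}
In \cite{Martis2022}, the robots are also described as moving at a constant speed $V$. This agrees with \eqref{Robot} only while each input is normal to the velocity, which the vortex inputs in general are not. The closed-loop equations analysed there follow from \eqref{Robot}, and only \eqref{Robot} is assumed here. Any motion that also has constant speeds is thus covered. This point is taken up again in Sec.~\ref{Sec:Comp}.
\end{remark}

\subsection{Engagement Dynamics}

Let $\mathbf{x}=\mathbf{p}_2-\mathbf{p}_1$ have polar coordinates $(r,\theta)$, with unit vectors $\mathbf{e}_r,\mathbf{e}_\theta$, and write $\mathbf{v}=\dot{\mathbf{x}}=V_r\mathbf{e}_r+V_\theta\mathbf{e}_\theta$. Then $\dot r=V_r$, $r\dot\theta=V_\theta$, and
\begin{equation}\label{Engage}
 \dot V_r=\frac{V_\theta^2}{r}+(\mathbf{F}_2-\mathbf{F}_1)\cdot\mathbf{e}_r,\qquad
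 \dot V_\theta=-\frac{V_rV_\theta}{r}+(\mathbf{F}_2-\mathbf{F}_1)\cdot\mathbf{e}_\theta .
\end{equation}
The relative speed, denoted by $V_{rel}$ in \cite{Martis2022}, and the relative angular momentum are
\begin{equation*}
 w=\sqrt{V_r^2+V_\theta^2},\qquad h=rV_\theta,\qquad\text{so that}\quad |h|\leq rw .
\end{equation*}
Initial values carry the subscript $0$, and $r_0>0$ throughout. Following \cite{Chakravarthy1998,Martis2022}, the robots are on a \emph{collision path} if $V_r<0$ and $V_\theta=0$, that is, if they would meet by keeping their present velocities.

\section{Main Results}\label{Sec:Main}

All the theorems below are stated under the assumptions used in the corresponding proofs of \cite{Martis2022}:
\begin{enumerate}[label=A.\arabic*]
 \item The robots obey \eqref{Robot}, with no limit on the inputs, and a robot that applies a PF knows $\mathbf{x}$ and $\mathbf{v}$ exactly.
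 \item Only the inputs named in each case act; attraction to a fixed goal is not part of the encounter.
\end{enumerate}

\subsection{Dynamic Vortex Repulsive Potential Field}\label{Sec:PF}

Let $\sigma=1$ if $V_r<0$ and $\sigma=0$ otherwise. A term with the factor $\sigma$ is read as zero when $\sigma=0$, even if $w=0$. The repulsive PF is $\mathcal{U}=\sigma\lambda V_r^2/(wr)$, with $\lambda>0$. The vortex input of $R_1$, \cite[Eq.~(18)]{Martis2022}, is $\nabla_{\mathbf{x}}\mathcal{U}$ turned counter-clockwise through a right angle. Since $\partial V_r/\partial\theta=V_\theta$ at fixed $\mathbf{v}$, this input is
\begin{equation}\label{Vortex}
 \mathbf{F}_{\mathrm{Rep}}=-\frac{\sigma\lambda V_r}{wr^2}\left(2V_\theta\mathbf{e}_r+V_r\mathbf{e}_\theta\right).
\end{equation}
Exchanging the robots reverses $\mathbf{e}_r,\mathbf{e}_\theta$ and preserves $V_r,V_\theta$, so the vortex input of $R_2$ is $-\mathbf{F}_{\mathrm{Rep}}$.

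In each case considered below, \eqref{Engage} takes the form
\begin{equation}\label{CL}
 \dot V_r=\frac{V_\theta^2}{r}+\frac{2\sigma kV_rV_\theta}{wr^2}-\kappa,\qquad
 \dot V_\theta=-\frac{V_rV_\theta}{r}+\frac{\sigma kV_r^2}{wr^2},
\end{equation}
with constants $k>0$ and $\kappa\geq0$. Substituting \eqref{CL} in $\dot h=V_rV_\theta+r\dot V_\theta$ and in $V_r\dot V_r+V_\theta\dot V_\theta$ gives
\begin{equation}\label{Ident}
 \dot h=\frac{\sigma kV_r^2}{wr}\geq0,\qquad
 \frac{d}{dt}\left(\frac{w^2}{2}+\kappa r\right)=\frac{3V_\theta}{r}\,\dot h .
\end{equation}

The pair $\sigma V_r(2V_\theta,V_r)/w$ is positively homogeneous of degree one in $(V_r,V_\theta)$ and Lipschitz on the unit circle. Hence the closed loop is locally Lipschitz in $(\mathbf{x},\mathbf{v})$ on $r>0$, in spite of the switching. Solutions are therefore unique, and a solution continues past any finite time up to which $w$ and $1/r$ stay bounded.

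\subsection{Collision Avoidance between a Pair of Robots}

Robot $R_1$ always applies $\mathbf{F}_1=\mathbf{F}_{\mathrm{Rep}}$. The three cases differ in the behaviour of $R_2$.

\subsubsection{\textit{Case}~1}

\begin{definition}
The robots are cooperative if both apply the vortex input, so that $\mathbf{F}_2=-\mathbf{F}_{\mathrm{Rep}}$.
\end{definition}

The closed loop is \eqref{CL} with $k=2\lambda$ and $\kappa=0$, which is \cite[Eq.~(20)]{Martis2022}. The following is the main theorem.

\begin{theorem}\label{CoopThm}
Under A.1--A.2, let two cooperative robots start on a collision path or, more generally, with $V_{r0}<0\leq V_{\theta0}$. Then, for any $\lambda>0$ and $r_0>0$, the motion exists for all $t\geq0$ and $\inf_{t\geq0}r(t)>0$.
\end{theorem}

\begin{proof}
Let $[0,T)$ be the largest interval on which the solution exists and $V_r<0$. On this interval, $r$ decreases, and \eqref{Ident} reads
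\begin{equation*}
 \dot h=\frac{kV_r^2}{wr}>0,\qquad \dot w=\frac{3V_\theta}{wr}\,\dot h .
\end{equation*}
Since $|V_r|,|V_\theta|\leq w$, it follows that
\begin{equation}\label{Mono}
 \frac{d}{dt}\left(w-\frac{3k}{r}\right)=\frac{3kV_r}{r^2}\left(1+\frac{V_rV_\theta}{w^2}\right)\leq0,
 \qquad
 \frac{d}{dt}\left(\frac{h^3}{w}\right)=\frac{3h^2\dot h}{w}\left(1-\frac{V_\theta^2}{w^2}\right)\geq0 .
\end{equation}
The first inequality gives $rw\leq C:=r_0w_0+3k$. Fix any $t_1\in(0,T)$ and let $c$ be the value of $h^3/w$ at $t_1$; it is positive because $h_0\geq0$ and $\dot h>0$. The second inequality and $h\leq rw$ now give
\begin{equation}\label{Chain}
 0<c\leq\frac{h^3}{w}\leq r\,(rw)^2\leq C^2r\qquad\text{on }[t_1,T).
\end{equation}
Thus, $r\geq c/C^2$ throughout the approach, and $w\leq C/r$ is bounded.

If $T=\infty$, the proof is complete. Otherwise, the solution continues past $T$, so $V_r(T)=0$. Along uniform motion from this state, $rV_r=\mathbf{x}\cdot\mathbf{v}$ is non-decreasing and the field stays off. That motion is therefore the solution, and $r$ never decreases again.
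\end{proof}

Two further features of the manoeuvre described in \cite{Martis2022} follow at once:
\begin{enumerate}[label=\textit{\roman*}.]
 \item The robots never return to a collision path, since $h>0$ for all $t>0$.
 \item The field switches off in finite time. Indeed, on $[t_1,T)$, the function $V_r+2k/r$ is at most $2kC^2/c$, while
 \begin{equation*}
  \frac{d}{dt}\left(V_r+\frac{2k}{r}\right)=\frac{h^2}{r^3}+\frac{2k|V_r|}{r^2}\left(1-\frac{V_\theta}{w}\right)\geq\frac{h(t_1)^2}{r_0^3}>0 .
 \end{equation*}
 Hence $T<\infty$.
\end{enumerate}

\subsubsection{\textit{Case}~2}

\begin{definition}
Robot $R_2$ is non-cooperative if $\mathbf{F}_2=\mathbf{0}$, so that it is at rest or moves uniformly.
\end{definition}

\begin{theorem}\label{NonCoopThm}
Theorem~\ref{CoopThm} remains true if $R_2$ is non-cooperative.
\end{theorem}

\begin{proof}
The closed loop is \eqref{CL} with $k=\lambda$ and $\kappa=0$, which is \cite[Eq.~(26)]{Martis2022}. The proof of Theorem~\ref{CoopThm} holds for every $k>0$.
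\end{proof}

\subsubsection{\textit{Case}~3}

\begin{definition}
Robot $R_2$ is attacking if $\mathbf{F}_2=-\kappa\mathbf{e}_r$ with $\kappa>0$, that is, if it descends the attractive PF $\kappa r$.
\end{definition}

The closed loop is now \eqref{CL} with $k=\lambda$, which is \cite[Eq.~(30)]{Martis2022}. In \cite[Theorem~3.3]{Martis2022}, avoidance is stated under the condition $r_0\geq\sqrt{3\lambda V}$. The next theorem needs no such condition. With $\kappa=0$, it also covers the initial states with $V_{\theta0}<0$ in \textit{Cases}~1 and~2.

\begin{theorem}\label{AttackThm}
For any $k>0$, $\kappa\geq0$, $r_0>0$, and any initial relative velocity, the solution of \eqref{CL} exists, with $r(t)>0$, for all $t\geq0$. Thus, under A.1--A.2, $R_1$ does not collide in finite time with a cooperative, non-cooperative, or attacking robot.
\end{theorem}

\begin{proof}
Suppose that the maximal interval of existence is $[0,T)$ with $T<\infty$. A contradiction follows once $w$ and $1/r$ are shown to be bounded. Put $E=w^2+2\kappa r$. By \eqref{Ident}, $h$ is non-decreasing and $\dot E=6V_\theta\dot h/r$.

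First, let $h(t_1)>0$ for some $t_1<T$. We claim that $h$ is bounded. If $h$ ever reaches $2k$, then from that time on,
\begin{equation*}
 \dot V_r=\frac{h}{r^3}\left(h+\frac{2\sigma kV_r}{w}\right)-\kappa\geq-\kappa .
\end{equation*}
As $T<\infty$, this gives $V_r\geq-B$ for some $B>0$. Hence $h\dot h=\sigma kV_r^2V_\theta/w\leq kB^2$, which proves the claim. Next, on $[t_1,T)$,
\begin{equation*}
 \frac{\dot E}{E}=6\,\frac{V_\theta^2}{E}\,\frac{\dot h}{h}\leq6\,\frac{\dot h}{h},
\end{equation*}
so $E/h^6$ is non-increasing. Thus, $E$ and $w$ are bounded, and so is $1/r\leq w/h(t_1)$.

Now let $h\leq0$ on all of $[0,T)$. Then $\dot E\leq0$, so $w$ is bounded, and so is $r\leq r_0+T\sup w$. The function $G=r(V_r+V_\theta)+k\ln r$ satisfies
\begin{equation*}
 \dot G=w^2-\kappa r+\frac{kV_r}{r}\left(1+\sigma\,\frac{V_r+2V_\theta}{w}\right).
\end{equation*}
The last term is non-negative. This is clear if $V_r\geq0$; if $V_r<0$, it follows from $V_r+2V_\theta\leq-|V_r|-|V_\theta|\leq-w$. Hence $\dot G\geq-\kappa r$, and $G$ is bounded below. Since $r(V_r+V_\theta)$ is bounded, $\ln r$ is bounded below, as required.
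\end{proof}

\begin{remark}
For circular fields, a linear combination of $rV_r$ and $rV_\theta$ is used in \cite[Lemma~4]{Becker2022} to treat the unfavourable sign of the angular momentum. The function $G$ plays that role here. Unlike Theorem~\ref{CoopThm}, Theorem~\ref{AttackThm} asserts no lower bound on $r$ that is uniform as $t\to\infty$.
\end{remark}

\section{Comparison with modified vortex PFs}\label{Sec:Comp}

The following examples are not used in the proofs. They explain why two apparent shortcuts are not available.

The first shortcut is to stop as soon as $V_\theta>0$, since the robots have then left the collision path. Take $\kappa=0$ and replace $r^2$ by $r^3$ in the two vortex terms of \eqref{CL}, which leaves the direction of the inputs unchanged. The modified system has the solution
\begin{equation*}
 V_r=-\frac{k}{\sqrt6\,r^2},\qquad V_\theta=\frac{k}{\sqrt3\,r^2},\qquad r^3=r_0^3-\frac{3kt}{\sqrt6}.
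\end{equation*}
Indeed, both sides of the first equation equal $-k^2/(3r^5)$, and both sides of the second equal $\sqrt2\,k^2/(3r^5)$. Here $V_\theta$ and $h$ are positive and increasing, yet the robots spiral into each other in finite time. Positivity of $V_\theta$ is thus insufficient without an estimate such as \eqref{Mono}.

The second shortcut is to use the constant speed $V$ of Remark~\ref{SpeedRemark} to write $r\geq h/(2V)$. However, a head-on encounter starts with $w_0=2V$, and \eqref{Ident} then gives $w>2V$ for small $t>0$. Constant speeds can be enforced by keeping only the component of each input that is normal to the robot's velocity, but this yields a different closed loop, in which collisions occur.

To see this, start two such robots head-on, each with speed $V$. By symmetry, their velocities stay opposite, so $w=2V$. Write $V_r=-2V\cos\alpha$ and $V_\theta=2V\sin\alpha$. The component of $\dot{\mathbf{v}}$ along the normal $\sin\alpha\,\mathbf{e}_r+\cos\alpha\,\mathbf{e}_\theta$ is $2V(\dot\alpha-\dot\theta)$. Equating it with that of $-2\mathbf{F}_{\mathrm{Rep}}$ gives, during the approach,
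\begin{equation*}
 \dot\alpha=\frac{2V\sin\alpha}{r}+\frac{2\lambda\cos\alpha\,(1-3\sin^2\alpha)}{r^2},\qquad \alpha(0)=0 .
\end{equation*}
The right-hand side is positive at $\alpha=0$ and equals $(2Vr-\lambda)/(\sqrt2\,r^2)$ at $\alpha=\pi/4$. If $2Vr_0<\lambda$, then $\alpha$ cannot leave $[0,\pi/4]$. Hence $\dot r\leq-\sqrt2\,V$, and the robots collide by the time $r_0/(\sqrt2\,V)$. This example does not concern the experiments in \cite{Martis2022}, which use a heading controller and hence yet another closed loop.

\section{Conclusions}\label{Sec:Conc}

For two point robots whose accelerations are the dynamic vortex inputs, the cooperative collision avoidance theorem of Martis and Rao follows from the monotonicity of $w-3k/r$ and $h^3/w$ during the approach. The identities \eqref{Ident} behind this fact also settle the non-cooperative and attacking cases, with no restriction on the positive gains or the positive initial separation. Saturated inputs, robots of non-zero radius, encounters of more than two robots, and the heading controller, which are also discussed in \cite{Martis2022}, lie outside these theorems and have not been treated here.

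\end{document}
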